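# COST RECOVERY AROUND A SHARED VALUE ANCHOR FROM ONE SCALAR EXPANSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax choice model can describe behavior as a shared action value minus a regime-specific cost. Interpreting the fitted cost requires a guarantee that accurate choice probabilities imply accurate costs. The anchor-geometry and cost-recovery theorem of Anonymous (2026) gives this guarantee by bounding the Hessian of log-sum-exp along a path of distributions. We prove the same theorem, with the same hypotheses and constant, by applying Taylor's formula to the scalar exponential and summing over actions. No path, Hessian, or Hölder inequality is needed. We also prove that paper's identification and filter-stability theorems. For the latter, a $2\times2$ determinant gives Birkhoff's contraction inequality without optimization or integration. All proofs are self-contained.

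## 1 INTRODUCTION

Logged decisions are often explained by inverting a softmax choice rule (McFadden, 1974). In the model of Anonymous (2026), hereafter *the source*, each behavioral regime scores actions by subtracting its own cost from a common anchor. A regime that favors continuing a prescription, for example, appears as a cost on changing treatment.

The source does not label any result as its main theorem. We take this to be its Theorem 3, on anchor geometry and cost recovery, because that result justifies its central design choice of fixing the anchor before fitting. The theorem gives an error floor for costs computed after an unanchored fit and an error ceiling for costs fitted with the anchor in place.

The only analytic difficulty is to bound the distance between centered scores by a Kullback–Leibler (KL) divergence. The source does so through the curvature of the log-normalizer, which it must control at every distribution between the true and fitted ones. Nielsen et al. (2026) work with log probabilities, but their bound loses a squared logarithm and does not yield the theorem. Appendix A discusses these and other antecedents.

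We expand first and center last. Probabilities are exponentials of log probabilities, one coordinate at a time, so a scalar expansion suffices. This expansion is a classical device (Barron & Sheu, 1991). Our observation is that keeping its remainder coordinatewise gives exactly the source's constant and replaces the whole curvature argument.

## 2 METHOD

### 2.1 Scores and log probabilities

Let $\mathcal A$ be a set of $A\ge2$ actions and fix $\beta>0$. For $s\in\mathbb R^{\mathcal A}$, write

$$\sigma(s)_a=\frac{e^{\beta s_a}}{\sum_b e^{\beta s_b}},\qquad (\mathsf Cs)_a=s_a-\frac1A\sum_b s_b .$$

The centering map $\mathsf C$ is an orthogonal projection that annihilates constants. The log-normalizer is constant across actions, so

$$\mathsf C\log\sigma(s)=\beta\,\mathsf Cs. \tag{1}$$

### 2.2 Expanding before centering

For positive probability vectors $p,r$, put $\ell_a=\log(r_a/p_a)$. Taylor's formula for the exponential gives

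$$r_a=p_a+p_a\ell_a+\tfrac12\theta_a\ell_a^2,\qquad \theta_a\text{ between }p_a\text{ and }r_a. \tag{2}$$

When we sum over $a$, the total masses cancel and leave

$$\mathrm{KL}(p\|r)=\tfrac12\sum_a\theta_a\ell_a^2. \tag{3}$$

A lower bound on the coordinates of $p$ and $r$ is automatically a lower bound on each $\theta_a$. Thus the divergence controls $\ell$, and by (1) it controls the centered score difference $\beta^{-1}\mathsf C\ell$.

## 3 MODEL ANALYSIS

**Cost recovery and identification.** Appendix B.2 proves every assertion of the source's Theorem 3. The source reaches the key inequality in five steps:

1. It writes KL as a Bregman divergence of log-sum-exp.
2. It identifies the distributions on the logit segment as normalized geometric means.
3. It uses Hölder's inequality to carry the probability floor along that segment.
4. It bounds the Hessian on centered vectors through a variational formula for variance.
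5. It integrates along the segment.

Equation (2) and its sum replace all five. The linear-algebraic parts of the theorem were already immediate, and we keep them. We also include the identification result, the source's Theorem 2, which needs only (1).

**Filter stability.** Appendix B.3 proves the source's Theorem 6. Its substance lies in two inequalities for Hilbert's projective metric. The source obtains the total-variation inequality by a chord bound and a maximization. It then obtains contraction by differentiating and integrating along an exponential path. We derive the first from a difference of squares and the second from a determinant. This argument is about as long as the source's, but it is algebraic and gives the stronger hyperbolic contraction of Cohen & Fausti (2024).

## 4 CONCLUSION

Anchor-relative cost recovery follows from one scalar Taylor expansion and orthogonal projection. The probability floor is used only at the true and fitted distributions, where it is assumed, and nothing is lost in the constant.

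## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been machine-checked.

## A Related Work

Comparisons between KL divergence and squared log-likelihood ratios are classical. Barron & Sheu (1991) obtain them from the Taylor expansion of the exponential, with constants that depend on the supremum of the log ratio. Lemma 1 below is their device with the remainder kept coordinatewise. The scalar identity also appears in integral form in arXiv:2612.48891, Appendix A.6, where it compares the two orientations of KL. Equation (1) is the centered log-ratio transform of Aitchison (1982).

The closest recent result is Theorem 3.3 of Nielsen et al. (2026), who also pass through uncentered log probabilities. When both distributions have floor $p_0<1/3$, they bound the squared centered-logit distance by $4\log^2(p_0)/p_0$ times the divergence. The recovery theorem requires $2/p_0$, which the source obtains through its Hessian argument. Karim et al. (2026) use a Fisher-matrix bound to treat the different case in which only one distribution has a floor.

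The contraction inequality is due to Birkhoff (1957), and its use for filter stability to Atar & Zeitouni (1997). Elementary proofs include those of Eveson & Nussbaum (1995) and Carroll (2004). Cohen & Fausti (2024) prove the hyperbolic form and the sharp total-variation bound, and Kritchevski (2025) derives the equivalent submultiplicativity statement directly. Both of these contraction proofs contain an optimization step. Our reduction to two dimensions follows Birkhoff and Eveson–Nussbaum, and our symmetric factorization resembles the randomized-response reduction of Kairouz et al. (2015). The determinant estimate takes the place of the optimization.

## B Theoretical Properties and Proofs

### B.1 Setup

Let the context $z$ have law $\nu$. Regime $u$ has anchor $q(z,a)$, cost $c_u(z,a)$, and emission $e_u=\sigma(q-c_u)$. For a square-integrable dictionary $g(z,a)\in\mathbb R^d$, define

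$$\|h\|_\nu^2=\mathbb E_\nu\Big[\frac1A\sum_a h(z,a)^2\Big],\qquad \mathcal G=\{w^\top\mathsf Cg:w\in\mathbb R^d\}.$$

The space $\mathcal G$ is finite-dimensional, so it has an orthogonal projection $P_{\mathcal G}$. The features may be linearly dependent. In Theorem 2, anchors, costs, and scores are centered and square integrable, and functions that agree $\nu$-almost everywhere are identified.

### B.2 Cost recovery and conditional identification

**Lemma 1** (Log-probability bound). *If the probability vectors $p,r$ have all coordinates at least $p_0>0$, then*

$$\mathrm{KL}(p\|r)\ge\frac{p_0}{2}\sum_a(\log r_a-\log p_a)^2 .$$

*Proof.* Expand $\exp$ about $\log p_a$ with second-order Lagrange remainder, and evaluate at $\log r_a$. This gives (2), with $\theta_a\ge\min(p_a,r_a)\ge p_0$. Since $\sum_a r_a=\sum_a p_a$ and $\sum_a p_a\ell_a=-\mathrm{KL}(p\|r)$, summation gives (3) and the claim. □

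**Theorem 2** (Anchor geometry and cost recovery; the source's Theorem 3).

*(a) The score classes $q-\mathcal G$ and $\mathcal G$ generate the same emissions exactly when $q\in\mathcal G$.*

*(b) Let $c_u^\star,f_u\in\mathcal G$, let $\widehat q$ be any anchor, and put $c_u^{\rm post}=\widehat q-f_u$. Then*

$$\|c_u^{\rm post}-c_u^\star\|_\nu^2=\|(I-P_{\mathcal G})\widehat q\|_\nu^2+\|P_{\mathcal G}\widehat q-f_u-c_u^\star\|_\nu^2 .$$

*Hence $\|c_u^{\rm post}-c_u^\star\|_\nu\ge\operatorname{dist}(\widehat q,\mathcal G)$, with equality for some $f_u\in\mathcal G$.*

*(c) Let $\widehat c_u\in\mathcal G$. Suppose $e_u^\star=\sigma(q^\star-c_u^\star)$ and $\widehat e_u=\sigma(\widehat q-\widehat c_u)$ have all coordinates at least $p_0>0$. Put $R_u=\mathbb E_\nu\mathrm{KL}(e_u^\star\|\widehat e_u)$ and $\varepsilon_Q=\|\widehat q-q^\star\|_\nu$. Then*

$$\|\widehat c_u-c_u^\star\|_\nu\le\varepsilon_Q+\sqrt{\frac{2R_u}{\beta^2p_0A}} .$$

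*Whenever the right side is below $\operatorname{dist}(\widehat q,\mathcal G)$, the cost $\widehat c_u$ is strictly more accurate than every $c_u^{\rm post}$ in (b).*

*Proof.* (a) By (1), $\sigma$ is injective on centered scores. The emission classes therefore agree exactly when the coset $q-\mathcal G$ equals $\mathcal G$, that is, when $q\in\mathcal G$.

(b) The error is the sum of $(I-P_{\mathcal G})\widehat q\in\mathcal G^\perp$ and $P_{\mathcal G}\widehat q-f_u-c_u^\star\in\mathcal G$. Apply Pythagoras. The second term vanishes at $f_u=P_{\mathcal G}\widehat q-c_u^\star$.

(c) Put $\ell=\log\widehat e_u-\log e_u^\star$. By (1),

$$\widehat c_u-c_u^\star=(\widehat q-q^\star)-\beta^{-1}\mathsf C\ell .$$

Centering does not increase the norm, so averaging Lemma 1 over contexts gives

$$\|\mathsf C\ell\|_\nu^2\le\|\ell\|_\nu^2\le\frac{2R_u}{p_0A}.$$

The triangle inequality proves the bound, and (b) gives the comparison. □

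**Regime separation.** The source uses its Hessian estimate once more, for the last inequality of its Proposition 12. That use can also be removed. Let $p=\sigma(q-c_u)$ and $r=\sigma(q-c_v)$ have floor $p_0$, with centered costs, and let $\ell=\log r-\log p$. The mean value theorem for $e^{t/2}$ gives $|\sqrt{r_a}-\sqrt{p_a}|\ge\frac12\sqrt{p_0}\,|\ell_a|$. Using $-\log x\ge1-x$ and then (1),

$$-\log\sum_a\sqrt{p_ar_a}\ \ge\ \frac12\sum_a(\sqrt{r_a}-\sqrt{p_a})^2\ \ge\ \frac{p_0}{8}\|\ell\|_2^2\ \ge\ \frac{\beta^2p_0}{8}\|c_u-c_v\|_2^2 .$$

**Identification.** Let $\mathcal S$ be the span of the differences $g(z,a)-g(z,a')$ over the support, and let $\mathcal N=\mathcal S^\perp$. As in the source, identifiability of the emission kernels is a hypothesis. The argument below is essentially the source's own.

**Theorem 3** (Conditional identification; the source's Theorem 2). *Fix $q,\beta,g$, and suppose the action law determines the kernels $e_u$ on the support up to a common relabeling. Then it determines all contrasts $c_u(z,a)-c_u(z,a')$ there, up to that relabeling.*

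*For linear costs $c_u=w_u^\top g$, two coefficient vectors give the same emissions exactly when their difference lies in $\mathcal N$. Thus the projection of $w_u$ onto $\mathcal S$ is determined, and $w_u$ itself is determined if $\mathcal S=\mathbb R^d$.*

*If $d_J$ is a feature difference with the coordinates outside a group $J$ set to zero, then $w_u^\top d_J$ is invariant under shifts in $\mathcal N$ exactly when $d_J\in\mathcal S$.*

*Proof.* By (1), $\mathsf Cc_u=\mathsf Cq-\beta^{-1}\mathsf C\log e_u$. Conversely, $e_u=\sigma(q-\mathsf Cc_u)$. Emissions and cost contrasts therefore determine each other. A coefficient shift preserves all contrasts exactly when it is orthogonal to $\mathcal S$. All such shifts preserve $w_u^\top d_J$ exactly when $d_J\in\mathcal N^\perp=\mathcal S$. □

### B.3 Stability of regime filtering

For positive row vectors $v,w$, let $d_H(v,w)=\operatorname{osc}_i\log(v_i/w_i)$, where $\operatorname{osc}=\max-\min$. This distance satisfies the triangle inequality and ignores positive rescaling of either vector. For a positive matrix $P$, let

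$$D(P)=\max_{i,j,k,l}\log\frac{P_{ik}P_{jl}}{P_{il}P_{jk}},\qquad \kappa(P)=\tanh\frac{D(P)}4 .$$

Thus $D(P)$ is the largest $d_H$-distance between two columns. We write $\mathrm{TV}(v,w)=\frac12\|v-w\|_1$.

**Lemma 4** (Contraction). *Put $h=d_H(v,w)$ and $h'=d_H(vP,wP)$. Then $\tanh(h'/4)\le\kappa(P)\tanh(h/4)$, and consequently $h'\le\kappa(P)h$.*

*Proof.* If $h=0$ or $D(P)=0$, then $vP$ and $wP$ are proportional. Otherwise set $k=e^{-h/2}$ and $l=e^{-D(P)/2}$, both in $(0,1)$. For two columns $x,y$ of $P$, let

$$M=\begin{pmatrix}vx&vy\\wx&wy\end{pmatrix},\qquad W_t=\begin{pmatrix}1&t\\t&1\end{pmatrix}.$$

The maximum of $M_{11}M_{22}/(M_{12}M_{21})$ over column pairs is $e^{h'}$. This ratio is unchanged by rescaling any of the four vectors, so assume $k\le v_i/w_i\le1/k$ and $l\le x_i/y_i\le1/l$ for all $i$.

The vectors $v-kw$, $w-kv$, $x-ly$, and $y-lx$ are then nonnegative. Hence so is the matrix

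$$N=W_k^{-1}MW_l^{-1}=\frac{1}{(1-k^2)(1-l^2)}\begin{pmatrix}v-kw\\w-kv\end{pmatrix}\begin{pmatrix}x-ly&\ y-lx\end{pmatrix}.$$

Let $n_1,n_2$ be its diagonal entries. Discarding the off-diagonal entries of $N$ in $M=W_kNW_l$ gives

$$\det M\le(1-k^2)(1-l^2)\,n_1n_2,$$
$$M_{12}M_{21}\ge(ln_1+kn_2)(kn_1+ln_2)\ge(k+l)^2n_1n_2,$$

where the last step is $n_1^2+n_2^2\ge2n_1n_2$. Therefore

$$\frac{M_{11}M_{22}}{M_{12}M_{21}}=1+\frac{\det M}{M_{12}M_{21}}\le1+\frac{(1-k^2)(1-l^2)}{(k+l)^2}=\Big(\frac{1+kl}{k+l}\Big)^2 .$$

Thus $e^{h'/2}\le(1+kl)/(k+l)$. Applying the increasing map $t\mapsto(t-1)/(t+1)$ yields

$$\tanh\frac{h'}4\le\frac{1-l}{1+l}\cdot\frac{1-k}{1+k}=\kappa(P)\tanh\frac h4\le\tanh\frac{\kappa(P)h}{4}.$$

The final inequality is concavity of $\tanh$ on $[0,\infty)$. □

**Lemma 5** (Total variation). *Positive probability vectors satisfy $\mathrm{TV}(v,w)\le\tanh(d_H(v,w)/4)$.*

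*Proof.* Assume $v\ne w$. Let $x>y$ be the masses that $v$ and $w$ assign to $\{i:v_i>w_i\}$. Both lie in $(0,1)$. Put $s=\sqrt{x(1-y)}$ and $t=\sqrt{y(1-x)}$, so $s>t$.

The arithmetic–geometric mean inequality gives $s+t\le1$. Also $s^2/t^2\le e^{d_H(v,w)}$, because $x/y\le\max_i v_i/w_i$ and $(1-x)/(1-y)\ge\min_i v_i/w_i$. Hence

$$\mathrm{TV}(v,w)=x-y=s^2-t^2\le\frac{s-t}{s+t}\le\tanh\frac{d_H(v,w)}4.\qquad\square$$

**Two filters on one record.** A model has a positive initial law $\mu$, positive transition matrices $P_m$, and emissions $e_{m,u}=\sigma(s_{m,u})$. Given actions $a_1,a_2,\dots$, its filter and predictions are

$$\rho_1^-=\mu,\qquad\rho_m^-=\rho_{m-1}^+P_m,\qquad\rho_{m,u}^+\propto\rho_{m,u}^-e_{m,u}(a_m),\qquad p_m=\sum_u\rho_{m,u}^-e_{m,u}.$$

Hats denote a second model with aligned labels. Put $\kappa_m=\kappa(P_m)$ and

$$\eta_m=\operatorname{osc}_u\log\frac{\widehat e_{m,u}(a_m)}{e_{m,u}(a_m)},\qquad\zeta_m=\operatorname{osc}_{i,j}\log\frac{\widehat P_{m,ij}}{P_{m,ij}},\qquad\delta_m=\max_{u,a}|\widehat s_{m,u}(a)-s_{m,u}(a)|.$$

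Define $B_1^-=d_H(\widehat\mu,\mu)$, $B_m^+=B_m^-+\eta_m$, and $B_m^-=\kappa_mB_{m-1}^++\zeta_m$ for $m\ge2$.

**Theorem 6** (Filter and prediction stability; the source's Theorem 6). *For every $m$, we have $d_H(\widehat\rho_m^\pm,\rho_m^\pm)\le B_m^\pm$ and $\eta_m\le4\beta\delta_m$. With $V_m=\tanh(B_m^-/4)$,*

$$\mathrm{TV}(\widehat\rho_m^-,\rho_m^-)\le V_m,\qquad\mathrm{TV}(\widehat p_m,p_m)\le\min\{1,V_m+\tanh(\beta\delta_m/2)\}.$$

*If $\kappa_m\le\bar\kappa<1$, $\eta_m\le\bar\eta$, and $\zeta_m\le\bar\zeta$ throughout, then*

$$B_m^+\le\bar\kappa^{m-1}(B_1^-+\bar\eta)+(\bar\zeta+\bar\eta)\frac{1-\bar\kappa^{m-1}}{1-\bar\kappa}.$$

*Proof.* Oscillation is subadditive, so conditioning on $a_m$ adds at most $\eta_m$ to the distance between the filters. For positive $v$, every ratio $(v\widehat P_m)_j/(vP_m)_j$ lies between the extreme entrywise ratios of $\widehat P_m$ to $P_m$. The triangle inequality and Lemma 4 therefore give

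$$d_H(v\widehat P_m,wP_m)\le\zeta_m+\kappa_md_H(v,w).$$

Induction proves the bounds $B_m^\pm$, and a geometric sum gives their uniform version. Lemma 5 gives the bound $V_m$.

The ratios of the unnormalized softmax weights lie in $[e^{-\beta\delta_m},e^{\beta\delta_m}]$, and so does the ratio of their sums. Hence

$$\Big|\log\frac{\widehat e_{m,u}(a)}{e_{m,u}(a)}\Big|\le2\beta\delta_m,\qquad d_H(\widehat e_{m,u},e_{m,u})\le2\beta\delta_m .$$

The first inequality gives $\eta_m\le4\beta\delta_m$. The second and Lemma 5 give $\mathrm{TV}(\widehat e_{m,u},e_{m,u})\le\tanh(\beta\delta_m/2)$. The prediction bound follows by taking half the $\ell_1$ norm of

$$\widehat p_m-p_m=\sum_u(\widehat\rho_{m,u}^--\rho_{m,u}^-)\widehat e_{m,u}+\sum_u\rho_{m,u}^-(\widehat e_{m,u}-e_{m,u})$$

and using $\mathrm{TV}\le1$. □

## C Limitations

The theorem statements belong to the source, and the inequalities in Lemmas 1, 4, and 5 are known. The contribution is the simpler route to Theorem 2(c), together with the algebraic treatment of filter stability. We know of no simpler proof of the recovery theorem at this constant.

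We claim no simplification of the identification theorem. Nor do we claim that Lemma 4 improves on every one of the many proofs of Birkhoff's inequality. Several comparisons in Appendix A rest on excerpts of the cited papers, and the older attributions are largely from memory.

The source's qualifications still apply. In particular, $R_u$ compares aligned regime emissions, so a good mixture likelihood alone does not guarantee cost recovery.
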